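# Convergence of Attitude Estimation using Uncertainty Ellipsoids: A Proof by Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Sanyal, Lee, Leok and McClamroch for a deterministic attitude filter is considered, and a short proof is obtained. The filter minimizes size over a family of ellipsoids that begins at the measured ellipsoid and ends at the predicted one. Comparing the minimizer with these two end points proves the theorem under a weaker hypothesis, which contains no condition number and no dimensional constant. A second short argument covers filters in which the minimization is not carried out. Both resulting bounds are sharp.

## 1 Introduction

When sensor errors are bounded but their statistics are unknown, a state can be estimated by maintaining a set that contains it. Sanyal, Lee, Leok and McClamroch [1] constructed such an estimator, using ellipsoids, for the attitude and angular velocity of a rigid body. Their main result [1, Theorem 3.1] is a sufficient condition for the ellipsoids to shrink. In this paper we prove that result from three observations: (1) the filtered ellipsoid is no larger than the measured one or the predicted one, (2) the eigenvalue in the hypothesis compares the sizes of those two, and (3) the norm of the flow bounds the growth during prediction.

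Ellipsoidal state bounding goes back to [2], and the intersection formula used by the filter is due to [3]. The only earlier proof of the convergence theorem that we know of is the one in [1]. It applies the matrix inversion lemma, diagonalizes a nonsymmetric matrix by means of a separate lemma, and uses a chain of Cauchy–Schwarz and norm estimates. It must then bound the eigenvector matrix and its inverse, which introduces a condition number. Our proof needs none of these steps.

Observation (1) is not new. Comparison with the extreme values of the weight is a standard argument for covariance intersection [4], used for example in [5]. In set-membership filtering, the weight is optimized over a closed interval in [6], and trace comparisons with the two input ellipsoids are used in [7] to study the boundedness of a different observer. Our contribution is to show that this comparison yields the theorem of [1] in a sharp form.

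The paper is arranged as follows. Section 2 describes the filter and its two limiting cases. Section 3 proves convergence, first for the filter of [1] and then for an arbitrary weight, and discusses the condition obtained. Section 4 concludes.

## 2 Attitude estimation problem formulation

For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. The Frobenius norm is $\|\cdot\|$ and the spectral norm is $\|\cdot\|_2$, so that $\|A\|_2\le\|A\|$.

### 2.1 Flow and measurement updates

Deviations from a nominal attitude and angular velocity are represented by vectors in $\mathbb R^6$. An ellipsoid $\{x:(x-\hat x)^TP^{-1}(x-\hat x)\le 1\}$ has uncertainty matrix $P$ and size $\operatorname{tr}[P]$. As in [1], uncertainty matrices are symmetric positive definite.

Let $P_0$ be the filtered uncertainty matrix at the preceding measurement, and let $A^f$ be the linearized discrete flow from that measurement to the present one. The predicted uncertainty matrix is

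$$P^f=A^fP_0(A^f)^T. \tag{1}$$

The sensors supply a second ellipsoid, with uncertainty matrix $P^m$. Let $d\in\mathbb R^6$ be the offset of the predicted center from the measured center, denoted $\hat x^{mf}$ in [1]. No other property of the dynamics or the sensors is needed for the proof.

### 2.2 Filtering procedure

For a weight $q>0$, the intersection of the two ellipsoids is enclosed in the ellipsoid with center $Ld$ and uncertainty matrix

$$P(q)=\beta(q)(I-L)P^m,\tag{2}$$

where

$$L=P^m(P^m+q^{-1}P^f)^{-1},\qquad \beta(q)=1+q-d^T(P^m)^{-1}Ld .$$

The filter of [1, Section 3.3] selects the weight that minimizes $\operatorname{tr}[P(q)]$. We write $P$ for the resulting matrix.

Put $N=qP^m+P^f$. Then $L=qP^mN^{-1}$ and $I-L=P^fN^{-1}$, so

$$P(q)=\beta(q)\,P^fN^{-1}P^m,\qquad \beta(q)=1+q-q\,d^TN^{-1}d. \tag{3}$$

As $q\to0$, we have $N\to P^f$ and $\beta(q)\to1$. As $q\to\infty$, we have $qN^{-1}\to(P^m)^{-1}$ and $\beta(q)/q\to1$. Hence $P(q)$ extends continuously to $[0,\infty]$, with

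$$P(0)=P^m,\qquad P(\infty)=P^f. \tag{4}$$

We admit these two end points so that a minimizer always exists. By continuity, a minimizer over $(0,\infty)$ is also a minimizer over $[0,\infty]$. At $q=\infty$, the ratio $(q+\lambda)/(1+q)$ is read as $1$.

## 3 Convergence of the filter

Following [1], the filter is called *convergent* if there is a constant $c\in(0,1)$ such that $\operatorname{tr}[P]<c\operatorname{tr}[P_0]$ at every measurement. The size after $j$ measurements is then less than $c^j$ times the initial size.

Let $\lambda_{\min}$ be the least eigenvalue of $(P^m)^{-1}P^f$, and let $\kappa(P^m)$ be the condition number of $P^m$. Theorem 3.1 of [1] states that the filter is convergent if, for some $c\in(0,1)$ and at every measurement,

$$\|A^f\|<\sqrt{\frac{c\,(q+\lambda_{\min})}{6\chi(P^m)(1+q)}},\qquad \chi(P^m)=\sqrt{6+30\kappa(P^m)}. \tag{5}$$

### 3.1 Filtering with the optimal weight

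**Theorem 3.1.** *At every measurement,*

$$\operatorname{tr}[P]\le\frac{\|A^f\|_2^2}{\max\{1,\lambda_{\min}\}}\operatorname{tr}[P_0]. \tag{6}$$

*The filter is therefore convergent if, for some $c\in(0,1)$ and at every measurement,*

$$\|A^f\|_2^2<c\max\{1,\lambda_{\min}\}. \tag{7}$$

*In particular, it is convergent under condition* (5).

*Proof.* Since $P$ has the least trace in a family that contains $P^m$ and $P^f$,

$$\operatorname{tr}[P]\le\operatorname{tr}[P^m],\qquad \operatorname{tr}[P]\le\operatorname{tr}[P^f].$$

The matrix $(P^m)^{-1}P^f$ is similar to the positive definite matrix $(P^m)^{-1/2}P^f(P^m)^{-1/2}$. The latter thus has least eigenvalue $\lambda_{\min}>0$, which gives $\lambda_{\min}P^m\preceq P^f$. Taking traces,

$$\lambda_{\min}\operatorname{tr}[P]\le\lambda_{\min}\operatorname{tr}[P^m]\le\operatorname{tr}[P^f]. \tag{8}$$

So both $\operatorname{tr}[P]$ and $\lambda_{\min}\operatorname{tr}[P]$ are at most $\operatorname{tr}[P^f]$. If $u_1,\dots,u_6$ are the columns of $P_0^{1/2}$, then (1) gives

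$$\operatorname{tr}[P^f]=\sum_i|A^fu_i|^2\le\|A^f\|_2^2\sum_i|u_i|^2=\|A^f\|_2^2\operatorname{tr}[P_0]. \tag{9}$$

This proves (6), and convergence under (7) follows. Finally, (5) implies (7), because $\|A^f\|_2\le\|A^f\|$, $6\chi(P^m)\ge1$, and $(q+\lambda_{\min})/(1+q)$ is a weighted average of $1$ and $\lambda_{\min}$. ∎

This completes the proof of the theorem of [1]. Formula (2) entered only through its end points (4). The proof therefore applies to any filtering rule whose output is no larger than either input, including the rule that returns an ellipsoid of least trace among all those containing the intersection.

### 3.2 Filtering with an arbitrary weight

An implementation may fix $q$ in advance or minimize only approximately, and the argument of [1] also covers this case. The next result shows that no generality is lost.

**Proposition 3.1.** *For every $q\in(0,\infty)$,*

$$P(q)\preceq\frac{1+q}{q+\lambda_{\min}}\,P^f. \tag{10}$$

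*Hence, however the weights are chosen, the filter is convergent if, for some $c\in(0,1)$ and at every measurement,*

$$\|A^f\|_2^2<c\,\frac{q+\lambda_{\min}}{1+q}. \tag{11}$$

*In particular, it is convergent under condition* (5).

*Proof.* Let $R=(P^f)^{1/2}$. The symmetric matrix $H=R(P^m)^{-1}R$ is similar to $(P^m)^{-1}P^f$, so $H\succeq\lambda_{\min}I$. By (3), $\beta(q)\le1+q$ and

$$P(q)=\beta(q)\big(q(P^f)^{-1}+(P^m)^{-1}\big)^{-1}=\beta(q)\,R\,(qI+H)^{-1}R .$$

The eigenvalues of $(qI+H)^{-1}$ lie in $(0,\,1/(q+\lambda_{\min})]$, which proves (10). Taking traces and applying (9) gives convergence under (11). Condition (5) implies (11), since $\|A^f\|_2\le\|A^f\|$ and $6\chi(P^m)\ge1$. ∎

### 3.3 Properties of the convergence condition

Since $\kappa(P^m)\ge1$, we have $6\chi(P^m)\ge36$. Conditions (7) and (11) thus enlarge the admissible norm in (5) by a factor of at least six, and they replace the Frobenius norm by the spectral norm. They also show that, once $\lambda_{\min}$ is given, no restriction on the eccentricity of the measured ellipsoid is needed.

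Neither (6) nor (10) can be improved as a matrix estimate in terms of the quantities it contains. For $a,\lambda>0$, take $P_0=I$, $A^f=aI$, $P^m=(a^2/\lambda)I$ and $d=0$. Then $\lambda_{\min}=\lambda$ and

$$P(q)=\frac{1+q}{q+\lambda}\,a^2I,$$

so (10) is an equality. Minimizing over $q\in[0,\infty]$ gives $P=a^2I/\max\{1,\lambda\}$, so (6) is also an equality.

The proof also exposes a limitation that (5) and (7) share. Suppose that $\|A^f\|_2\ge1$ at every measurement, as happens when the linearized flow preserves volume. Then (7) forces $\lambda_{\min}>1$, and (8) and (9) give

$$\operatorname{tr}[P^m]\le\frac{\|A^f\|_2^2}{\lambda_{\min}}\operatorname{tr}[P_0]<c\operatorname{tr}[P_0].$$

The measured ellipsoid alone therefore achieves the required contraction. For such flows, either condition can hold at infinitely many consecutive measurements only if the measurement bounds themselves shrink geometrically.

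## 4 Conclusion

The convergence theorem of [1] has been proved by comparing the filtered ellipsoid with the measured and predicted ellipsoids. The comparison gives the sharp contraction factor $\|A^f\|_2^2/\max\{1,\lambda_{\min}\}$, which does not involve the weight or a condition number. For an arbitrary weight, the corresponding sharp factor is $\|A^f\|_2^2(1+q)/(q+\lambda_{\min})$. Both arguments hold unchanged in any state dimension.

## References

[1] A. K. Sanyal, T. Lee, M. Leok, N. H. McClamroch, Global optimal attitude estimation using uncertainty ellipsoids, *Systems & Control Letters* 57 (2008) 236–245. Statements and numbering here refer to the preprint arXiv:math/0606083.

[2] F. C. Schweppe, Recursive state estimation: Unknown but bounded errors and system inputs, *IEEE Transactions on Automatic Control* 13 (1) (1968) 22–28.

[3] D. G. Maksarov, J. P. Norton, State bounding with ellipsoidal set description of the uncertainty, *International Journal of Control* 65 (5) (1996) 847–866.

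[4] S. J. Julier, J. K. Uhlmann, A non-divergent estimation algorithm in the presence of unknown correlations, in: *Proceedings of the American Control Conference*, 1997, pp. 2369–2373.

[5] Z. Deng, P. Zhang, W. Qi, J. Liu, Y. Gao, Sequential covariance intersection fusion Kalman filter, *Information Sciences* 189 (2012) 293–309.

[6] Z. Wang, X. Shen, H. Liu, F. Meng, Y. Zhu, Dual set membership filter with minimizing nonlinear transformation of ellipsoid, arXiv:1903.10193 (2019).

[7] K. Zheng, D. Shi, T. Chen, Event-triggered observability: A set-membership perspective, arXiv:2203.16075 (2022).
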